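\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\operatorname{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Competitive Ratio of Peak Evacuation Time under One-Hop Interference:
Nearly Linear in Bipartite Graphs and at Most Quadratic in General}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Throughput optimality and evacuation-time optimality say little about how far a link scheduler can fall behind while packets are arriving. We ask how close an online scheduler can stay to the best clairvoyant schedule on \emph{every} arrival sequence. The setting is single-hop traffic on $n$ nodes, with one-hop interference, fixed unit-capacity links, and no speedup. The metric is the \emph{peak evacuation time}, the largest value ever reached by the minimum time needed to drain the backlog. We prove that on some bipartite graphs of bounded degree, every online algorithm, even a randomized one, has competitive ratio $\Omega(n/\log n)$. The best lower bound previously known to us is logarithmic. The node-based algorithms of Sang, Gupta, and Ji turn out to be $n$-competitive on all bipartite graphs, so their worst-case ratio there is optimal up to a logarithmic factor. Maximum Weighted Matching, with any deterministic tie-breaking, has worst-case ratio $\Omega(n^2/\log^2 n)$. For the peak total backlog in bipartite graphs, the optimal ratio lies between $\Omega(n/\log^2 n)$ and $n$. For general graphs, we give a memoryless polynomial-time algorithm that is $6n^2$-competitive for the peak evacuation time.
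\end{abstract}}

\maketitle

\section{Introduction}\label{sec:intro}
A link scheduler in a wireless network repeatedly chooses a set of links that can transmit together, without knowing the future traffic. Under one-hop interference these sets are the matchings of the network graph. The input-queued switch is the case of a complete bipartite graph.

Sang, Gupta, and Ji \cite{sgj} studied two goals for such a scheduler: supporting the largest possible long-run traffic, and draining a given backlog quickly when nothing more arrives. Their Node-based Service-Balanced (NSB) algorithm and its lower-complexity variant LC-NSB approximate both goals in general graphs and meet both in bipartite graphs. Maximum Vertex-weighted Matching (MVM) also meets both in bipartite graphs \cite{gss}. The link-based Maximum Weighted Matching (MWM) algorithm \cite{te} meets only the first.

One reason given in \cite{sgj} for studying evacuation time is that minimizing it is necessary for \emph{sample-path optimality}, that is, for doing as well as any other schedule on every arrival sequence. This leaves a basic question. \emph{How close to sample-path optimality can an online algorithm come, and does the node-based approach come closer than the link-based one?} We measure the distance by the competitive ratio of the peak evacuation time. A finite ratio implies throughput optimality, and a lower bound on the ratio also limits any slot-by-slot comparison with the clairvoyant optimum.

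The closest earlier work is on buffer minimization with conflicts, where the metric is the longest queue. For a single server with $n$ queues, the optimal ratio is $\Theta(\log n)$ \cite{chrobak,barnoy,fk}. Chrobak et al.\ \cite{chrobak} showed that a finite ratio is attainable for every conflict graph, and Rote \cite{rote} explained this through a pursuit game in a polyhedral metric. Better bounds are known for special conflict graphs such as trees and paths \cite{chrobak,hvs}. For matchings in arbitrary graphs, we know of neither a superlogarithmic lower bound nor a polynomial upper bound.

Other related results concern different models. Sharifnassab et al.\ \cite{stg} bound the response of MWM to traffic fluctuations by a network-dependent constant. Large worst-case backlogs are known when the adversary also varies the available service \cite{kw,lja}. Jahanjou et al.\ \cite{jrs} obtain a constant ratio for the maximum response time in a switch, using extra capacity.

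This paper makes the following contributions.

First, we prove that every online algorithm has ratio $\Omega(n/\log n)$ on some bipartite graph with $n$ nodes and maximum degree $15$ (Theorem~\ref{thm:lower}). The bound allows randomization and unlimited computation, and it applies to switches. The proof turns a parametric matching problem with many breakpoints into an adversary. Its convexity argument is in the spirit of B\'ar\'any's analysis of balancing games \cite{barany}. The breakpoints come from Zadeh's minimum-cost flow networks \cite{zadeh}, in the form used by Disser and Skutella \cite{ds}.

Second, we show that NSB, LC-NSB, and MVM are $n$-competitive in bipartite graphs (Theorem~\ref{thm:node}), whereas MWM with deterministic tie-breaking has worst-case ratio $\Omega(n^2/\log^2 n)$ (Theorem~\ref{thm:mwm}). In bipartite graphs, the node-based approach is therefore within a logarithmic factor of the best possible. Its advantage over MWM, a factor of two without arrivals, becomes nearly linear in $n$.

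Third, we give a $6n^2$-competitive algorithm for general graphs (Theorem~\ref{thm:nos}). Here exponentially many odd node sets can be bottlenecks, and which ones matter depends on the unknown clairvoyant schedule. The algorithm computes a list of fewer than $n$ odd sets that is sure to contain all those that matter.

Finally, we examine two of the extensions proposed in \cite{sgj}. For multi-hop flows on fixed routes, the ratio is polynomial in the numbers of nodes and flows. With adversarial ON/OFF channels, it is at least exponential in $n$ in the worst case.

\begin{table}[t]
\centering\scriptsize
\begin{tabular}{|c|c|c|c|}\hline
Algorithm & Graphs & Evacuation time & Total backlog\\ \hline
Any online & bipartite & $\Omega(n/\log n)$ & $\Omega(n/\log^2 n)$\\ \hline
NSB, MVM & bipartite & $\le n$ & $\le n$\\ \hline
LC-NSB & bipartite & $\le n$ & --\\ \hline
MWM & bipartite & $\Omega(n^2/\log^2 n)$ & --\\ \hline
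NOS (Sec.~\ref{sec:general}) & general & $\le 6n^2$ & --\\ \hline
\end{tabular}
\caption{Worst-case competitive ratios proved in this paper for the peaks of two metrics. A dash means that no separate bound is stated.}
\label{tab:results}
\end{table}

Table~\ref{tab:results} collects the main bounds. Section~\ref{sec:model} defines the model. Sections~\ref{sec:bip} and~\ref{sec:general} treat bipartite and general graphs, and Section~\ref{sec:ext} treats the two extensions. Section~\ref{sec:con} concludes, and the longer proofs are in Section~\ref{sec:proofs}.

\section{System Model}\label{sec:model}
The network is a graph $G=(V,E)$ with $n\ge3$ nodes. For $x\in\mathbb{R}^E$, let $x_l$ be its entry at link $l$, and let $x_i$ be the sum of its entries over the links touching node $i$. For a link set $F$, let $x[F]=\sum_{l\in F}x_l$. We identify a matching with its indicator vector. Inequalities between vectors are componentwise, and $\one$ is the all-ones vector.

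Time-slots are numbered from $0$, and the network starts empty. At the start of each slot, any finite number of packets may arrive at each link. Let $Q(k)$ be the vector of queue lengths after the arrivals of slot $k$. The scheduler then chooses a matching $M(k)\le Q(k)$, and one packet leaves each of its links. An \emph{online} algorithm makes this choice without knowing later arrivals.

The \emph{evacuation time} $\chi'(Q)$ is the least number of matchings that sum to $Q$. It is monotone and subadditive. Let $\Delta(Q)=\max_i Q_i$ be the largest node workload. Shannon's theorem gives
\begin{equation}\label{eq:shannon}
\Delta(Q)\le\chi'(Q)\le\tfrac32\Delta(Q),
\end{equation}
and K\H{o}nig's theorem gives $\chi'(Q)=\Delta(Q)$ in bipartite graphs (see \cite{schrijver} for both). The \emph{peak evacuation time} up to slot $k$ is
\[
B(k)=\max_{\tau\le k}\chi'(Q(\tau)).
\]
In a bipartite graph this is simply the peak node workload. Let $B^*(k)$ be the minimum of $B(k)$ over all schedules for the same arrivals, chosen with full knowledge of them. We write $Q^*$ and $M^*$ for the queues and matchings of such an \emph{offline} schedule.

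\begin{definition}
An online algorithm is $c$-competitive on $G$ if there is a constant $c_0$, possibly depending on $G$, such that $\Ex B(k)\le cB^*(k)+c_0$ for every fixed arrival sequence and every $k$. The expectation is over the algorithm's random choices. Its competitive ratio is the infimum of such $c$.
\end{definition}

The ratio \emph{for the total backlog} is defined in the same way, with $Q[E]$ in place of $\chi'(Q)$. Since $\chi'(Q)\le Q[E]\le n\chi'(Q)/2$, one ratio is finite exactly when the other is.

A deterministic algorithm with a finite ratio is throughput-optimal in the rate-stability sense of \cite{sgj}. Indeed, if some schedule has $Q^*(k)/k\to0$, then $B^*(k)/k\to0$, and so $Q(k)/k\to0$.

\section{Competitive Ratio in Bipartite Graphs}\label{sec:bip}

\subsection{A Lower Bound for All Online Algorithms}

\begin{theorem}\label{thm:lower}
For every sufficiently large $n$, there is a bipartite graph with $n$ nodes and maximum degree at most $15$ on which every online algorithm has competitive ratio $\Omega(n/\log n)$. On the same graph, every online algorithm has ratio $\Omega(n/\log^2 n)$ for the total backlog.
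\end{theorem}

The proof uses a one-parameter family of link weights that produces many ties between maximum-weight matchings.

\begin{definition}\label{def:tie}
A tie sequence of length $N$ consists of a link set $F$, a vector $w\in\mathbb{R}^E$, a positive integer $L$, and nonnegative integer vectors $h$ and $u_j,v_j$ for $0\le j<N$. With $w_j=w+j\one_F$, where $\one_F$ is the indicator vector of $F$, the following must hold for every $j$:
\begin{enumerate}
\item[(T1)] each of $u_j$ and $v_j$ is a sum of $L$ matchings of maximum $w_j$-weight;
\item[(T2)] $v_j[F]-u_j[F]=L$;
\item[(T3)] $-h\le v_j-u_j\le h$.
\end{enumerate}
\end{definition}

By (T3), a small offline backlog is enough to conceal whether the offline schedule is serving $u_j$ or $v_j$. The next proposition says that the effects of the $N$ concealed choices add up.

\begin{proposition}\label{pro:adversary}
Suppose that $G$ has a tie sequence of length $N$, and consider an online algorithm with a finite competitive ratio on $G$. For every positive integer $R$, there are an arrival sequence and a slot $k$ such that
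\begin{enumerate}
\item some offline schedule has $Q^*(\tau)\le Rh+L\one$ for all $\tau\le k$;
\item the online algorithm has $\Ex Q(k)[F]\ge NRL/2$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{pro:graph}
Let $r\ge1$ and $N=2^r$. There is a bipartite graph with $(8r+10)N-4$ nodes and maximum degree at most $15$ that has a tie sequence of length $N$, in which $F$ is a matching with $2N$ links,
\[
\Delta(h)\le 5L/N,\quad\text{and}\quad h[E]=(10r+4)L.
\]
\end{proposition}

The two propositions are proved in Sections~\ref{sec:pf-adversary} and~\ref{sec:pf-graph}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the largest $r$ for which the graph of Proposition~\ref{pro:graph} has at most $n$ nodes, and add isolated nodes. Then $N=\Theta(n/\log n)$. Consider an algorithm with a finite ratio, and apply Proposition~\ref{pro:adversary} with $R\to\infty$ on this fixed graph.

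The offline peak evacuation time is at most $5RL/N+O(1)$. Some link of $F$ has expected online queue length at least $(NRL/2)/(2N)=RL/4$. Hence the ratio is at least $N/20$.

The offline total backlog never exceeds $(10r+4)RL+O(1)$, while the expected online total backlog reaches $NRL/2$. Hence the ratio for the total backlog is at least $N/(20r+8)$.
\end{proof}

\emph{Remark:} The theorem applies to a switch, since the adversary can leave all other links of the complete bipartite graph without traffic. It also applies to the problem of \cite{chrobak}. On our graph the longest link queue is within a factor $15$ of $\chi'$, and the proof of Proposition~\ref{pro:adversary} is unchanged if the algorithm may time-share matchings. This gives a lower bound of $\Omega(m/\log m)$ for conflict graphs with $m$ vertices, even for line graphs of bounded-degree bipartite graphs.

\subsection{Performance of Node-based Algorithms}
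As in \cite{sgj}, call node $i$ \emph{heavy} if $Q_i\ge\frac{n-1}{n}\Delta(Q)$. NSB, LC-NSB, and MVM each assign weights to the nodes and serve a matching of nonempty links that covers the largest total weight. MVM uses the weights $Q_i$. NSB uses the same weights, but doubles those of some heavy nodes. LC-NSB uses weights that are larger on every heavy node than on any other node. We need two facts, for $Q\ne0$.
\begin{enumerate}
\item[(F1)] In a bipartite graph, some matching of nonempty links covers all heavy nodes \cite[Lemma~4]{sgj}.
\item[(F2)] Let $X$ be a set of nodes whose weights are positive and exceed those of all other nodes. If some matching covers $X$, then so does every maximum vertex-weighted matching \cite[Lemma~1]{sgj}, \cite{sm}.
\end{enumerate}
In particular, all three algorithms serve every heavy node of a bipartite graph.

\begin{theorem}\label{thm:node}
On every bipartite graph, NSB, LC-NSB, and MVM satisfy $B(k)\le nB^*(k)$ for all arrival sequences and all $k$. NSB and MVM are also $n$-competitive for the total backlog.
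\end{theorem}

\begin{proof}
Fix $k$ and an optimal offline schedule, and let $\sigma$ be its peak in the metric under consideration. We may assume $\sigma\ge1$. As in \cite{chrobak,rote}, we follow the difference $Z=Q-Q^*$. Arrivals cancel, so
\begin{equation}\label{eq:Z}
Z(0)=0,\qquad Z(\tau+1)=Z(\tau)+M^*(\tau)-M(\tau).
\end{equation}
Suppose that a positive integer $W$ has the following property: whenever $Z_i\le W$ for all $i$, the algorithm serves every node of $X=\{i:Q_i\ge W\}$. A node with $Z_i=W$ belongs to $X$, so its $Z_i$ cannot increase. Any other $Z_i$ increases by at most one. Hence $Z_i\le W$ for all $i$ up to slot $k$.

For the evacuation time, take $W=(n-1)\sigma$. If all $Z_i\le W$, then $\Delta(Q)\le n\sigma$, so every node of $X$ is heavy and is served. The property holds, and $B(k)\le n\sigma$.

For the total backlog, take $W=\sigma+1$, and suppose that all $Z_i\le W$. Let $Y\subseteq X$ lie on one side of the graph, and let $Y'$ be its set of neighbors through nonempty links. Then
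\[
W|Y|\le\sum_{i\in Y}Q_i\le\sum_{i\in Y'}Q_i\le W|Y'|+\sigma,
\]
so $|Y|\le|Y'|$. By Hall's theorem, the part of $X$ on each side can be covered by a matching. By the Mendelsohn--Dulmage theorem \cite{schrijver}, a single matching then covers both parts. MVM therefore serves $X$ by (F2). For NSB, either $X$ consists of heavy nodes, or it contains all heavy nodes and (F2) applies again. The property thus holds. Summing $Z_i$ over the smaller side gives $Q[E]\le\sigma+\frac n2(\sigma+1)$, so the ratio is at most $n/2+1\le n$.
\end{proof}

\subsection{Performance of MWM}
MWM serves a matching $M$ that maximizes $\ip{Q}{M}$. We show that it can be made to gather at one node a constant fraction of the backlog that Proposition~\ref{pro:adversary} spreads over $2N$ links.

\begin{theorem}\label{thm:mwm}
For every sufficiently large $n$, there is a bipartite graph with $n$ nodes on which MWM, with any deterministic tie-breaking rule, has competitive ratio $\Omega(n^2/\log^2 n)$.
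\end{theorem}

\begin{proof}
Take the graph of Proposition~\ref{pro:graph}, and let $U$ be the set of the $2N$ endpoints of $F$ on one side. Give each $i\in U$ a private new neighbor, and add a \emph{hub} adjacent to all of $U$. The graph remains bipartite, and each node of $U$ has degree at most $17$. Choose $r$ as large as possible and add isolated nodes, so that $N=\Theta(n/\log n)$.

Suppose that MWM has a finite ratio. Applying Proposition~\ref{pro:adversary} with traffic on the old links only, we reach a slot $k$ with $\sum_{i\in U}Q_i(k)\ge NRL/2$.

In every later slot, one packet arrives at each node of $U$. One of these nodes, chosen in round-robin order, receives it on its hub link, and the others receive it on their private links. These packets form a matching, which the offline schedule sends at once. Its peak therefore remains at most $5RL/N+O(1)$. Under MWM, the workloads $Q_i$ for $i\in U$ never decrease after slot $k$.

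The old links receive no more packets, so after some slot MWM never serves them. Its queues are bounded, so it serves each hub link infinitely often. Consider a late slot in which it serves the hub link of $i$. All other neighbors of $i$ are unmatched. Since the matching has maximum weight, the hub link has the longest queue at $i$, which is at least $Q_i(k)/17$. This queue decreases only in such slots, so from then on it stays at least $Q_i(k)/17-1$.

Eventually the hub has workload at least $NRL/34-2N$. Letting $R\to\infty$ shows that the ratio is at least $N^2/170$.
\end{proof}

\section{An Algorithm for General Graphs}\label{sec:general}
In a general graph, the heavy nodes need not be coverable by one matching, and odd node sets must also be controlled. We now describe the Node-and-Odd-Set (NOS) algorithm.

\subsection{Algorithm}
A \emph{bottleneck} is a node, or a node set of odd size at least three. For a node $i$ and an odd set $S$, write $x[i]=x_i$, and let $x[S]$ be the sum of $x$ over the links with both ends in $S$. Define
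\begin{align*}
\kappa(i)&=1, & b(i)&=2(n^2-n),\\
\kappa(S)&=(|S|-1)/2, & b(S)&=2(n^2-|S|)\kappa(S).
\end{align*}
Every matching $M$ satisfies $M[C]\le\kappa(C)$ for every bottleneck $C$. It \emph{saturates} $C$ if equality holds.

Given $Q$ and a number $\sigma$, the \emph{excess} of $C$ is
\[
e(C)=Q[C]-\sigma b(C).
\]
We also apply the odd-set formulas to one-element sets. Their excess $e(\{i\})$ is zero and is distinct from the node excess $e(i)$. The \emph{level} of $Q$ is the least $\sigma\in\{1,2,4,\dots\}$ such that
\begin{equation}\label{eq:level}
e(C)\le\sigma\kappa(C)\quad\text{for every bottleneck }C.
\end{equation}
NOS is given in Algorithm~\ref{alg:nos}. Its decision depends only on the current queue lengths.

\begin{algorithm}[t]
\caption{Node-and-Odd-Set (NOS), one time-slot}
\label{alg:nos}
\begin{algorithmic}[1]
\STATE Compute the level $\sigma$ of $Q$, and use it for all excesses.
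\STATE Starting from $Y=V$, recursively split every set $Y$ with $|Y|\ge2$ into $T$ and $Y\setminus T$. Here $T$ is a proper odd subset of $Y$ of maximum excess, and of maximum size among those.
\STATE Let $\mathcal{L}$ consist of all nodes with nonnegative excess, and of all odd sets of size at least three with nonnegative excess that occur in the recursion (including $V$).
\STATE Find a matching $M\le Q$ maximizing $\sum_{C\in\mathcal{L}}M[C]$.
\STATE Extend $M$ to a maximal matching of nonempty links, and serve it.
\end{algorithmic}
\end{algorithm}

It helps to view the thresholds as padding. Put $W=2n^2\sigma$, and obtain a vector $\hat Q$ on the complete graph by adding $2\sigma$ to the queue length of every pair of nodes. (A pair that is not a link has queue length zero.) Then
\begin{equation}\label{eq:pad}
e(S)=\hat Q[S]-W\kappa(S),\qquad e(i)=\hat Q_i+2\sigma-W.
\end{equation}
The node inequalities in \eqref{eq:level} say that
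\begin{equation}\label{eq:deg}
\hat Q_i\le W-\sigma\quad\text{for all }i.
\end{equation}
A quadratic perturbation of the odd-set constraints was used for a similar purpose by Ahn and Guha \cite{ag}, in approximation algorithms for $b$-matching.

Each slot takes time polynomial in $n$ and in the bit length of $Q$. To see this, let $\delta(T)$ be the set of pairs with exactly one end in $T$, and note that
\[
W-2e(T)=\hat Q[\delta(T)]+\sum_{i\in T}(W-\hat Q_i).
\]
Under \eqref{eq:deg}, maximizing $e(T)$ over the odd subsets of a given set is thus a minimum odd cut problem, solvable in polynomial time \cite{pr}. This suffices to test \eqref{eq:level}. In line~2, properness is enforced by excluding each node of $Y$ in turn. Ties are broken by subtracting $1/(2n)$ from every term $W-\hat Q_i$. Line~4 is one maximum-weight matching computation.

\subsection{Peak Evacuation Time Performance}

\begin{theorem}\label{thm:nos}
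On every graph, NOS satisfies $B(k)\le6n^2B^*(k)$ for all arrival sequences and all $k$.
\end{theorem}

The proof rests on two lemmas, which are proved in Sections~\ref{sec:pf-list} and~\ref{sec:pf-saturate}. In the first, $H$ stands for the backlog of the offline schedule, which NOS cannot see.

\begin{lemma}\label{lem:list}
Let $\sigma\in\{1,2,4,\dots\}$. Suppose that $Q=Z+H$ for real vectors $Z$ and $H\ge0$ such that
\[
Z[C]\le\sigma b(C)\quad\text{and}\quad H[C]\le\sigma\kappa(C)
\]
for every bottleneck $C$. Then the list $\mathcal{L}$ computed from $Q$ contains every bottleneck with $Z[C]=\sigma b(C)$.
\end{lemma}

\begin{lemma}\label{lem:saturate}
The matching served by NOS saturates every member of $\mathcal{L}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:nos}]
Fix $k$ with $B^*=B^*(k)\ge1$, and an optimal offline schedule. Let $\sigma$ be the least power of two exceeding $B^*$, so that $B^*+1\le\sigma\le2B^*$. We claim that $Z=Q-Q^*$ satisfies
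\begin{equation}\label{eq:inv}
Z[C]\le\sigma b(C)\quad\text{for every bottleneck }C
\end{equation}
up to slot $k$. This is true in slot $0$.

Suppose that \eqref{eq:inv} holds in slot $\tau<k$ and fails in slot $\tau+1$. Let $M$ and $M^*$ be the matchings served in slot $\tau$, and put $Z^\theta=Z(\tau)+\theta(M^*-M)$. By \eqref{eq:Z}, there is a largest $\theta\in[0,1)$ for which $Z^\theta$ satisfies \eqref{eq:inv}. At this $\theta$, some bottleneck $C_0$ has
\[
Z^\theta[C_0]=\sigma b(C_0)\quad\text{and}\quad M[C_0]<M^*[C_0].
\]
The vector $H=Q(\tau)-Z^\theta=Q^*(\tau)-\theta M^*+\theta M$ is nonnegative. Since $Q^*(\tau)$ is a sum of at most $B^*$ matchings, we have $H[C]\le(B^*+1)\kappa(C)\le\sigma\kappa(C)$ for all $C$. Lemma~\ref{lem:list} gives $C_0\in\mathcal{L}$. Lemma~\ref{lem:saturate} then gives $M[C_0]=\kappa(C_0)\ge M^*[C_0]$, a contradiction.

It follows that $Q_i\le\sigma b(i)+\sigma\le2n^2\sigma\le4n^2B^*$ for every node. The theorem follows from \eqref{eq:shannon}.
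\end{proof}

\emph{Remark:} One may run any other algorithm until the first arrival after slot $0$, and switch to NOS then. Up to that moment $Z\le Q(0)$, so \eqref{eq:inv} holds. Theorem~\ref{thm:nos} can thus be combined with any guarantee for the setting without future arrivals, such as the ratio $3/2$ of NSB.

\section{Multi-hop Traffic and Time-varying Channels}\label{sec:ext}
We first let packets belong to $J$ flows, each with a fixed simple path. The evacuation time of a state is now the minimum time needed to deliver all its packets. We use a form of shadow queues (see, e.g., \cite{jjs}).

\begin{corollary}
Under one-hop interference, there is a $3Jn^4$-competitive algorithm for $J$ flows with fixed routes.
\end{corollary}

\begin{proof}
When a packet arrives, place a token of its flow on every link of its route. Run NOS on the tokens. When it removes a token from a link, forward a packet of the same flow over that link if one is waiting. Otherwise, call the token \emph{wasted}.

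An offline packet schedule induces a token schedule whose backlog consists of the hops still to be made. The value of $\chi'$ for this backlog is at most the evacuation time of the packets. By Theorem~\ref{thm:nos}, no link holds more than $D=6n^2B^*(k)$ tokens up to slot $k$.

Fix a flow. Let $P_a$ be the number of its packets in the network that have not crossed hop $a$, with $P_0=0$. Then $P_a$ equals the number of its tokens at hop $a$ plus the number wasted there so far. When a token is wasted at hop $a$, we have $P_a=P_{a-1}$. The new number of wasted tokens is then at most $P_{a-1}$. Induction on $a$ gives $P_a\le aD$ at all times up to $k$. Summing over hops and flows, at most $Jn^2D/2$ transmissions remain, and this bounds the evacuation time.
\end{proof}

Next, return to single-hop traffic, but let the input also specify which links are ON in each slot. The online algorithm sees the current ON links, and both schedules may use only those. The backlog is still measured by $\chi'$.

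\begin{corollary}
With adversarial ON/OFF channels, for every $r\ge1$ there is a bipartite graph with $3r+2$ nodes and maximum degree at most $4$ on which every online algorithm has competitive ratio at least $2^r/8$.
\end{corollary}

\begin{proof}
Take nodes $z_0,\dots,z_r$. For $1\le i\le r$, add nodes $p_{i,0}$ and $p_{i,1}$, both adjacent to $z_{i-1}$ and $z_i$. Add a node $p$ adjacent to $z_r$ and $z_0$, and let $F=\{pz_0\}$. Give every link a large weight $K$, and add $2^{i-1}$ to the weight of $z_{i-1}p_{i,1}$. This defines $w$.

For $j=\sum_i j_i2^{i-1}$ with binary digits $j_i$, let $E_j$ be the cycle through $p$ and the nodes $p_{i,j_i}$. Let $v_j$ be its perfect matching that contains $pz_0$, and let $u_j$ be the other one. Both have $w_j$-weight $(r+1)K+j$, which is the maximum within $E_j$. Thus (T1)--(T3) hold with $N=2^r$, $L=1$, and $h=\one$, if maximality in (T1) refers to matchings within $E_j$.

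The proof of Proposition~\ref{pro:adversary} applies unchanged if exactly the links of $E_j$ are ON during each block of type $j$. It gives an expected queue length of at least $2^rR/2$ on the link $pz_0$, while the offline peak is at most $4R+4$. Let $R\to\infty$.
\end{proof}

\section{Conclusion}\label{sec:con}
In bipartite networks under one-hop interference, not knowing the future costs a factor nearly linear in $n$ in the worst case, both in the peak evacuation time and in the peak total backlog. NSB and MVM attain this order up to logarithmic factors. For the peak evacuation time, MWM does not.

Two gaps remain for the peak evacuation time: a factor $\log n$ in bipartite graphs, and the range between $n/\log n$ and $n^2$ in general graphs. Our lower bounds use long adversarial sequences that load the network fully. They make no claim about stochastic traffic at a fixed load below capacity.

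\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{pro:adversary}}\label{sec:pf-adversary}
We first define a family of arrival sequences with small offline backlog. We then show that one of them is bad for the online algorithm.

\emph{Step 1: the sequences.} Each sequence begins with the arrival of $Rh$ in slot $0$ and continues with finitely many \emph{blocks}, the first of which starts in slot $0$. A block has a type $j\in\{0,\dots,N-1\}$ and a sign, and it consists of $R$ rounds of $L$ slots. Let $g_j$ be the componentwise minimum of $u_j$ and $v_j$. The vector $g_j$ arrives at the start of each round. In the slot just after the block, a refill arrives. It is $R(v_j-g_j)$ if the sign is $+$, and $R(u_j-g_j)$ if the sign is $-$. The next block, if any, starts in that same slot.

The offline schedule holds $Rh$ before each block. In a block of type $j$ and sign $+$, it serves the $L$ matchings of $v_j$ in every round. By (T3), $0\le v_j-g_j\le h$. At the start of round $\rho\in\{0,\dots,R-1\}$, its queue vector is therefore
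\[
Rh-\rho(v_j-g_j)+g_j\ge v_j,
\]
so this service is feasible. The refill restores $Rh$. Blocks of sign $-$ are handled with $u_j$ in the same way. Since $g_j\le L\one$, assertion 1) holds for every sequence in the family.

\emph{Step 2: extremal states.} For each sequence, consider the expected online queue vector in its last slot, after the last arrivals. Let $\mathcal{Q}$ be the set of all these vectors. It is bounded, by Step~1 and the finiteness of the ratio. Put
\[
\Phi_j=\sup_{q\in\mathcal{Q}}\ip{w_j}{q},\qquad \eta=RL/4.
\]
For each $j$, choose a sequence whose vector $q$ satisfies $\ip{w_j}{q}\ge\Phi_j-\eta$. Extend it by a block of type $j$, once with each sign. The two extensions agree until the block is over. The expected online service $s$ during the block is therefore the same in both, and the resulting members of $\mathcal{Q}$ are
\[
q_j^+=q+Rv_j-s,\qquad q_j^-=q+Ru_j-s.
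\]
By (T2),
\begin{equation}\label{eq:jump}
q_j^+[F]-q_j^-[F]=RL.
\end{equation}
The vector $s$ is the expectation of a sum of $RL$ matchings. Hence (T1) gives $\ip{w_j}{s}\le R\ip{w_j}{u_j}=R\ip{w_j}{v_j}$, and
\begin{equation}\label{eq:extremal}
\ip{w_j}{q_j^\pm}\ge\Phi_j-\eta.
\end{equation}

\emph{Step 3: adding the jumps.} For $j<N-1$, the definition of the suprema and \eqref{eq:extremal} give
\begin{align*}
\ip{w_j}{q_j^+-q_{j+1}^-}&\ge-\eta,\\
\ip{w_{j+1}}{q_{j+1}^--q_j^+}&\ge-\eta.
\end{align*}
Adding these and using $w_{j+1}-w_j=\one_F$, we obtain
\begin{equation}\label{eq:monotone}
q_{j+1}^-[F]-q_j^+[F]\ge-2\eta=-RL/2.
\end{equation}
Finally, sum \eqref{eq:jump} and \eqref{eq:monotone} over $j$. Since $q_0^-[F]\ge0$,
\[
q_{N-1}^+[F]\ge NRL-(N-1)RL/2\ge NRL/2.
\]
The sequence that produces $q_{N-1}^+$ satisfies assertion 2).\qed

\subsection{Proof of Proposition~\ref{pro:graph}}\label{sec:pf-graph}
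We build a small template whose optimal cost is strictly convex along the integers. We then replace its vertices by large groups of nodes, so that a unit change in the template changes very little at any one node.

\emph{Step 1: the template.} The template has vertices $s_0,\dots,s_r$ and $t_1,\dots,t_r$, with demands $d(s_i)=2^i$ and $d(t_i)=2^{i-1}$. Its edges are those of the triangles $s_{i-1}t_is_i$ for $1\le i\le r$, a loop at $s_0$, and a loop at $s_r$. An \emph{assignment} $y$ gives each edge a nonnegative real value, so that the values at each vertex sum to its demand. A loop is counted once. The edge $s_{i-1}s_i$ costs $2^i-1$ per unit, and all other edges are free.

Let $x_0$ be the value on the loop at $s_0$, and let $x_i=y(s_{i-1}s_i)+y(t_is_i)$ for $i\ge1$. The loop at $s_r$ carries $N-x_r$. The demand equations at $t_i$ and $s_{i-1}$ give
\begin{equation}\label{eq:assign}
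\begin{split}
y(s_{i-1}s_i)&=(x_i-x_{i-1})/2,\\
y(t_is_i)&=(x_i+x_{i-1})/2,\\
y(s_{i-1}t_i)&=(2^i-x_i-x_{i-1})/2.
\end{split}
\end{equation}
Assignments thus correspond exactly to the sequences with
\begin{equation}\label{eq:tent}
0\le x_0\le1,\qquad x_{i-1}\le x_i\le2^i-x_{i-1}.
\end{equation}

Let $\phi$ be the piecewise linear function that agrees with $x(x-1)/2$ at the integers. The function $\phi(x)-(2^i-1)x/2$ interpolates $x(x-2^i)/2$, so it is convex and symmetric about $2^{i-1}$. On the interval $[x_{i-1},2^i-x_{i-1}]$, it attains its maximum at both endpoints. By \eqref{eq:tent},
\[
\phi(x_i)-\phi(x_{i-1})\le(2^i-1)(x_i-x_{i-1})/2,
\]
with equality if $x_i$ is an endpoint. The right side is the cost on $s_{i-1}s_i$, and $\phi(x_0)=0$. Summing over $i$ gives
\begin{equation}\label{eq:cost}
\operatorname{cost}(y)\ge\phi(x_r).
\end{equation}

For an integer $x\in[0,N]$, set $x_r=x$ and recursively $x_{i-1}=\min\{x_i,2^i-x_i\}$. This defines an assignment $y^x$ of cost exactly $\phi(x)$. It is integral, because all $x_i$ have the same parity. When $x$ increases by one, each $x_i$ changes by at most one. By \eqref{eq:assign},
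\begin{equation}\label{eq:lip}
|y^{x+1}-y^x|\le1\quad\text{on every edge}.
\end{equation}

Now raise every demand by $N$, and attach to every vertex a new leaf of demand $N$ by a free edge. Each new edge must carry exactly $N$, so the assignments and their costs are otherwise unchanged. From now on, $d$ denotes the new demands. They all lie in $[N,2N]$, and their sum is $(4r+5)N-2$. The template has $5r+1$ ordinary edges and two loops, and each vertex lies on at most five edges.

\emph{Step 2: the network.} Replace each template vertex $a$ by a left group and a right group of $d(a)$ nodes each. This gives $(8r+10)N-4$ nodes. Identify the nodes of each group with the intervals of the partition of $[0,1)$ into $d(a)$ equal parts.

An ordinary edge $aa'$ gives two \emph{bundles} of links. One is between the left group of $a$ and the right group of $a'$, and the other is between the left group of $a'$ and the right group of $a$. A loop at $a$ gives one bundle, between the two groups of $a$. Within a bundle, two nodes are joined by a link $l$ if their intervals overlap, and $\alpha_l>0$ is the length of the overlap.

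The numbers $\alpha_l$ sum to $1$ over a bundle. They sum to $1/d(a)$ over the links of a bundle at one node of a group of $a$. All interval lengths lie in $[1/(2N),1/N]$, so a node has at most three links in each bundle. The graph is therefore bipartite with maximum degree at most $15$.

Let $F$ be the bundle of the loop at $s_r$. Since $d(s_r)=2N$, it is a matching with $2N$ links. Let $L$ be a common denominator of the $\alpha_l$, and put $h_l=L\alpha_l$. Then $\Delta(h)\le5L/N$. There are $10r+4$ bundles, so $h[E]=(10r+4)L$.

For an integer $x\in[0,N]$, define an integer vector $Y^x$ by giving link $l$ the value of $y^x$ on its template edge, multiplied by $h_l$. Every node has workload exactly $L$ in $Y^x$. By K\H{o}nig's theorem, $Y^x$ is a sum of $L$ perfect matchings. Moreover,
\begin{equation}\label{eq:Y}
Y^x[F]=L(N-x),\qquad -h\le Y^{x+1}-Y^x\le h,
\end{equation}
where the second relation holds for $x<N$ by \eqref{eq:lip}.

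\emph{Step 3: the weights.} Give each link half the unit cost of its template edge. Then $Y^x$ has cost $L\phi(x)$.

A perfect matching $M$ defines an assignment. An ordinary edge receives the average number of links of $M$ in its two bundles, and a loop receives the number in its single bundle. The demand equation at $a$ holds because $M$ covers both groups of $a$. This assignment has the same cost as $M$, and it has $x_r=N-M[F]$. By \eqref{eq:cost}, the cost of $M$ is at least $\phi(x_r)$.

Let $w$ give each link the weight $K$ minus its cost, and subtract a further $N-1$ on the links of $F$. Choose $K$ so large that, for every $0\le j<N$, all matchings of maximum $w_j$-weight are perfect.

Fix $j$ and put $t=N-1-j$. The $w_j$-weight of a perfect matching is at most
\[
K'-tN+tx_r-\phi(x_r),
\]
where $K'$ is $K$ times the size of a perfect matching. The convex function $\phi$ has slope $t$ on $[t,t+1]$, so this expression is largest at $x_r=t$ and at $x_r=t+1$. The vectors
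\[
v_j=Y^{t},\qquad u_j=Y^{t+1}
\]
both have $w_j$-weight exactly $L$ times this largest value. Each of the $L$ perfect matchings in their decompositions thus has maximum $w_j$-weight, which is (T1). Conditions (T2) and (T3) follow from \eqref{eq:Y}.\qed

\subsection{Proof of Lemma~\ref{lem:list}}\label{sec:pf-list}
Let $C_0$ be a bottleneck with $Z[C_0]=\sigma b(C_0)$. We first show that the level of $Q$ is $\sigma$. With excesses computed at $\sigma$,
\begin{equation}\label{eq:hidden}
e(C)\le H[C]\le\sigma\kappa(C),\qquad e(C_0)=H[C_0]\ge0.
\end{equation}
So \eqref{eq:level} holds at $\sigma$. It fails at every $\sigma'\le\sigma/2$, because $b(C_0)>\kappa(C_0)$ and hence
\[
Q[C_0]\ge\sigma b(C_0)>\sigma'\bigl(b(C_0)+\kappa(C_0)\bigr).
\]
Thus the level is $\sigma$, and $C_0$ has nonnegative excess. If $C_0$ is a node, we are done.

Let $C_0$ be an odd set $S$. We must show that $S$ occurs in the recursion. By \eqref{eq:hidden} and $H_i\le\sigma$, every odd set $T$, including a one-element set, satisfies
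\begin{equation}\label{eq:local}
e(T)\le H[T]\le e(S)+\sigma|T\setminus S|.
\end{equation}
Suppose that $S$ is a proper subset of a set $Y$ in the recursion, and that $Y$ is split into $T$ and $Y\setminus T$. It suffices to show that one of the two parts contains $S$, since descending from $V$ then leads to $S$.

Suppose instead that $S\cap T$ and $S\setminus T$ are both nonempty. The set $S$ was a candidate for $T$, so $e(T)\ge e(S)$. There are three cases.

\emph{Case 1: $T\subset S$.} Then \eqref{eq:local} gives $e(T)\le e(S)$. As $|T|<|S|$, this contradicts the tie-breaking rule.

\emph{Case 2: $T\not\subset S$, and $|S\cap T|$ is odd.} Then $S\cup T$ is odd, and $\kappa(S\cap T)+\kappa(S\cup T)=\kappa(S)+\kappa(T)$. Every pair between $S\setminus T$ and $T\setminus S$ has $\hat Q$-value at least $2\sigma$. By \eqref{eq:pad},
\[
e(S\cap T)+e(S\cup T)\ge e(S)+e(T)+2\sigma|T\setminus S|.
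\]
By \eqref{eq:local}, the left side is at most $2e(S)+\sigma|T\setminus S|$. Hence $e(T)<e(S)$, a contradiction.

\emph{Case 3: $|S\cap T|$ is even.} Then $S\setminus T$ and $T\setminus S$ are odd. Counting pairs gives
\[
\hat Q[S]+\hat Q[T]\le\hat Q[S\setminus T]+\hat Q[T\setminus S]+\sum_{i\in S\cap T}\hat Q_i.
\]
Also, $\kappa(S)+\kappa(T)=\kappa(S\setminus T)+\kappa(T\setminus S)+|S\cap T|$. By \eqref{eq:pad} and \eqref{eq:deg},
\[
e(S)+e(T)\le e(S\setminus T)+e(T\setminus S)-\sigma|S\cap T|.
\]
Since $e(S\setminus T)\le e(S)$ by \eqref{eq:local}, we get $e(T)<e(T\setminus S)$. But $T\setminus S$ is a proper odd subset of $Y$, which contradicts the choice of $T$.\qed

\subsection{Proof of Lemma~\ref{lem:saturate}}\label{sec:pf-saturate}
We use Edmonds' theorem \cite{edmonds}: if $x\ge0$ and $x[C]\le\kappa(C)$ for every node and every odd set $C$, then $x$ is a convex combination of matchings.

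Let $\sigma$ be the level of $Q$. By \eqref{eq:level}, \eqref{eq:pad}, and \eqref{eq:deg}, the theorem applies to $x=\hat Q/(W+\sigma)$ on the complete graph. Let $M$ be a random matching with mean $x$. We bound the probabilities of three kinds of failure.
\begin{enumerate}
\item A pair with no packets has $\hat Q$-value $2\sigma$. So $M$ uses some such pair with probability at most $n(n-1)\sigma/(W+\sigma)$.
\item A node $i\in\mathcal{L}$ has $\hat Q_i\ge W-2\sigma$. So it is uncovered with probability at most $3\sigma/(W+\sigma)$.
\item A set $S\in\mathcal{L}$ has $\hat Q[S]\ge W\kappa(S)$. The variable $\kappa(S)-M[S]$ is a nonnegative integer, so $S$ is unsaturated with probability at most $\kappa(S)-x[S]\le\sigma\kappa(S)/(W+\sigma)$.
\end{enumerate}
The recursion has exactly $n-1$ sets with more than one element, and $\kappa(S)\le(n-1)/2$ for each odd one. Since $n\ge3$, the total failure probability is at most
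\[
\frac{n(n-1)+3n+(n-1)^2/2}{2n^2+1}<1.
\]
Hence some matching of nonempty links saturates all of $\mathcal{L}$. The maximum in line~4 is therefore $\sum_{C\in\mathcal{L}}\kappa(C)$, and every maximizer saturates all of $\mathcal{L}$. Adding links in line~5 preserves this.\qed

\end{document}
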